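# The Normal Law Is the Most Favourable Berkson Error: Minimax MMD Rates for Bounded Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalisation bounds in the Maximum Mean Discrepancy (MMD) for regression with a mismeasured covariate contain terms that do not vanish with the sample size $n$. We ask which error distribution allows this error to be removed fastest. For Berkson error on a bounded design, with a Gaussian kernel, the answer is the normal law, and this property characterises it. If the minimax risk decays faster than $\exp\{-A(\log n)^{2/3}\}$ for every $A$, then the error is normal or constant. No regularity of the error law is assumed. The threshold is exact, since every $A$ is reached by some non-normal law. For normal error of variance $\sigma^2$ and kernel lengthscale $\ell$, the risk is $(1+\ell^2/\sigma^2)^{-(1/2+o(1))\log n/\log\log n}$. Hence no non-degenerate Berkson error permits a polynomial rate. In contrast, every Classical error on a bounded covariate permits the rate $n^{-1/4+o(1)}$, and this exponent is sharp.

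## 1 Introduction

Measurement error (ME) in a covariate is usually described by one of two models. In the Classical model, an instrument adds noise to the true covariate. In the Berkson model, the analyst sets a nominal value, such as a dose, and the true covariate fluctuates around it. Berkson error is often regarded as the milder of the two, because it leaves linear regression unbiased. Normal error is regarded as especially harmful, because it makes deconvolution logarithmically slow.

Dellaporta and Damoulas (2023) assess both models with a single loss, the MMD between the true and fitted joint laws of the latent covariate and the response. Their bounds for the Robust-MEM procedure allow a misspecified regression model. Each bound is a term of order $n^{-1/2}$ plus terms that persist even when the ME law is known. Their lower bound of order $n^{-1/2}$ comes from the submodel without ME.

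This common loss makes sense for every error law, so it allows error laws and error structures to be ranked. We ask which are the most favourable when the design, or the true covariate in the Classical case, is bounded. Both conventional rankings are reversed. Every non-degenerate Berkson error rules out the polynomial rates that every Classical error allows. Among Berkson errors the normal law is the best, and a gap of exactly determined position separates it from all others.

### 1.1 Paper outline

Section 1.3 describes the two models and earlier work. Section 2 recalls the Fourier form of the MMD, and Section 3 constructs the estimators. Section 4 states the results. The Appendix contains the proofs.

### 1.2 Notation

Covariate and response are real valued. We write $P_X\times Q$ for the joint law with marginal $P_X$ and conditional law $Q$. The Fourier transform of a measure or function $\nu$ is $\widehat\nu(t)=\int e^{\mathrm itx}\nu(dx)$. Estimators carry a tilde. The standard normal density is $\phi$. Positive constants $c,C$ may change from line to line. They may depend on the error law, design, kernels and model, but not on $n$ or $Q$.

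### 1.3 Berkson and Classical Measurement Error

We observe $n$ independent copies of $(W,Y)$, where $Y$ has law $Q(\cdot\mid X)$ given $(X,W)$. The error $N$ has law $F$, and

- **Berkson:** $X=W+N$, with $N$ independent of $W$;
- **Classical:** $W=X+N$, with $N$ independent of $X$.

**MMD methods.** Without ME, the minimax rate for a kernel mean embedding is $n^{-1/2}$ (Tolstikhin et al., 2017). Alquier and Gerber (2024) obtain oracle inequalities of that order for regression. Chen et al. (2025) refine Robust-MEM with imputations informed by the response, and their bounds include a discrepancy term for those imputations. For Classical error, Vashistha et al. (2026) obtain the rate $n^{-1/2}$ in a weaker MMD whose kernel is smoothed by the noise. We keep the kernel fixed, so that different error laws can be compared.

**Nonparametric methods.** Fan and Truong (1993) establish logarithmic rates under normal Classical error. Delaigle et al. (2006) study Berkson regression and point out the identification problem caused by a bounded design. Proksch et al. (2020) avoid it by letting the design exhaust the line. The closest work is Meister (2010), who recovers the regression function from a bounded design by analytic extension when the Berkson error is normal. Our estimators use that idea and its Classical counterpart (Meister, 2007). To our knowledge, the converse statement that fast recovery forces normality is new, as are the rates below.

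**Sources of the techniques.** The modulus of continuity and its dual form follow Donoho and Liu (1991) and Polyanskiy and Wu (2019). Summing differences of approximating polynomials is Bernstein's method for inverse theorems. Hermite perturbations appear in the lower bounds of Kim (2014). Proving positivity of a density at a saddle point is a method from Linnik and Ostrovskii (1977). The last step of our main proof is Ostrovskii's (1962) extension of the Marcinkiewicz theorem.

## 2 The MMD in the Frequency Domain

Throughout, $k=k_X\otimes k_Y$, where $k_X(x,x')=\exp\{-(x-x')^2/(2\ell^2)\}$ and $k_Y$ is a Gaussian kernel of any lengthscale. Reproducing kernel Hilbert spaces are complexified where needed. For a law $P$ of $(X,Y)$, put
$$\Gamma_P(t)=\mathbb E_P[e^{\mathrm itX}k_Y(Y,\cdot)]\in\mathcal H_{k_Y}.$$
Let $\xi\sim\mathcal N(0,\ell^{-2})$, and write $\|\Gamma\|_\xi^2=\mathbb E\|\Gamma(\xi)\|^2$ for scalar or vector valued $\Gamma$. Since $k_X(x,x')=\mathbb Ee^{\mathrm i\xi(x-x')}$,
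$$\mathrm{MMD}_k(P,P')=\|\Gamma_P-\Gamma_{P'}\|_\xi .$$
Given an estimator $\tilde\Gamma$ and a family of laws $\mathcal M$, let $\tilde P$ minimise $\|\Gamma_P-\tilde\Gamma\|_\xi$ over $\mathcal M$. For the true law $P^0$, the triangle inequality gives
$$\mathrm{MMD}_k(P^0,\tilde P)\le\inf_{P\in\mathcal M}\mathrm{MMD}_k(P^0,P)+2\|\tilde\Gamma-\Gamma_{P^0}\|_\xi.\tag{1}$$
By separability, a measurable near-minimiser exists with arbitrarily small slack, so the slack does not affect minimax risks.

## 3 Methodology

In both models we estimate the Taylor coefficients of a function observable on an interval $I$ centred at zero, and then extrapolate.

Fix an integer $M\ge1$. Let $\pi_m(w)=\sum_j\pi_{mj}w^j$ be the orthonormal Legendre polynomials of $I$, whose coefficients satisfy $|\pi_{mj}|\le C^{m+1}$. Put $\Pi_j=\sum_{m<M}\pi_{mj}\pi_m$. For $j,m<M$,
$$\int_I\Pi_j(w)w^m\,dw=\mathbf 1\{j=m\},\qquad\|\Pi_j\|_{L^2(I)}\le C^M.\tag{2}$$

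**Berkson.** Call the design $P_W$ *regular* if it dominates a positive multiple of Lebesgue measure on some interval $I$. By translation we centre $I$ at zero. Let $\varpi$ be the density of Lebesgue measure on $I$ with respect to $P_W$, which is bounded.

Suppose that $F$ has a smooth density $f$, and put $f_j=(-1)^jf^{(j)}/j!$. Let $p_X$ be the density of $X$. For $d<M$, choose coefficients $c_j(\xi)$ to make
$$b(\xi)=\int\Big|e^{\mathrm i\xi x}p_X(x)-\sum_{j\le d}c_j(\xi)f_j(x)\Big|\,dx$$
small. Explicit choices appear in the Appendix. The estimator is
$$\tilde\Gamma(\xi)=\sum_{j\le d}c_j(\xi)\tilde a_j,\qquad\tilde a_j=\frac1n\sum_{i=1}^n\Pi_j(W_i)\varpi(W_i)k_Y(Y_i,\cdot).\tag{3}$$

**Classical.** Choose $I$ so that $|\widehat F|\ge1/2$ on $I$, and set
$$\tilde\Gamma(\xi)=\sum_{j<M}\xi^j\tilde a_j,\qquad\tilde a_j=\frac1n\sum_{i=1}^nk_Y(Y_i,\cdot)\int_I\Pi_j(t)\frac{e^{\mathrm itW_i}}{\widehat F(t)}\,dt.\tag{4}$$

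## 4 Minimax Generalisation Error

### 4.1 Target Distribution & Assumptions

The target is $P^0=P_X\times Q$. The law $F$ is known, so the lower bounds apply also when it is unknown.

**Assumption 1 (Berkson).** The design $P_W$ is known and supported in $[-r,r]$. The conditional law $Q$ is arbitrary.

**Assumption 2 (Classical).** The law $P^0$ is arbitrary subject to $|X|\le r$, where $r>0$.

Let $R_n^{\mathrm B}$ and $R_n^{\mathrm C}$ denote
$$\inf_{\tilde P}\sup_{P^0}\mathbb E\,\mathrm{MMD}_k(P^0,\tilde P)$$
under Assumptions 1 and 2 respectively. Estimators may be randomised, which covers posterior draws.

For a regression model $P_\theta^0=P_X\times P_{g(\theta,\cdot)}$ in the Berkson case, the minimax generalisation error is
$$\mathcal E_n=\inf_{\tilde\theta}\sup_Q\Big\{\mathbb E\,\mathrm{MMD}_k(P^0,P^0_{\tilde\theta})-\inf_\theta\mathrm{MMD}_k(P^0,P^0_\theta)\Big\}.$$
By (1), $\mathcal E_n\le2R_n^{\mathrm B}$ for every model. For the model containing all conditional laws, $\mathcal E_n\ge R_n^{\mathrm B}$.

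Dellaporta and Damoulas define the Berkson target with the empirical design in place of $P_W$. This changes each joint law by at most $n^{-1/2}$ in expected MMD, which is negligible against the Berkson rates below.

### 4.2 Main results

The first theorem assumes no density, moments or symmetry.

**Theorem 4.1 (Berkson).** *Let Assumption 1 hold and let $F$ be any probability law. If*
$$\frac{\log(1/R_n^{\mathrm B})}{(\log n)^{2/3}}\longrightarrow\infty,\tag{5}$$
*then $F$ is normal or a point mass. Equivalently, for every other $F$ there is $A<\infty$ such that $R_n^{\mathrm B}\ge\exp\{-A(\log n)^{2/3}\}$ for infinitely many $n$.*

Divergence in (5) cannot be replaced by any finite lower bound.

**Theorem 4.2 (Berkson).** *For every $A<\infty$ there is a non-normal law $F$, with a smooth symmetric density and all exponential moments, such that for every regular design satisfying Assumption 1 and all large $n$,*
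$$R_n^{\mathrm B}\le\exp\{-A(\log n)^{2/3}\}.$$

An informal count explains the exponent. Accuracy $e^{-T^2}$ in MMD involves frequencies up to order $T$. For the best non-normal laws it also involves locations up to order $T^2/\log T$, as for Poisson tails. About $d=T^3/\log T$ Taylor coefficients are then needed, and estimating them requires $\log n\asymp d\log d\asymp T^3$. Normal error needs only locations of order $T$.

Classical error behaves very differently.

**Theorem 4.3 (Classical).** *Under Assumption 2, $R_n^{\mathrm C}\le n^{-1/4+o(1)}$ for every law $F$. There is a symmetric $F$ of finite variance for which $R_n^{\mathrm C}=n^{-1/4+o(1)}$.*

### 4.3 Special cases

For normal error we obtain the leading constant. It does not depend on the design.

**Theorem 4.4 (Berkson).** *Let Assumption 1 hold, with a regular design, and let $F$ be normal with variance $\sigma^2>0$. Then*
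$$\log\frac1{R_n^{\mathrm B}}\sim\frac12\log\Big(1+\frac{\ell^2}{\sigma^2}\Big)\frac{\log n}{\log\log n}.$$
*The corresponding lower bound on $R_n^{\mathrm B}$ holds without regularity.*

Theorems 4.1 and 4.4 give the following at once.

**Corollary 4.5 (Berkson).** *Let Assumption 1 hold and suppose that $F$ is not a point mass. Then $\limsup_n n^\alpha R_n^{\mathrm B}=\infty$ for every $\alpha>0$. For a regular design, $F$ is normal if and only if (5) holds.*

Under normal error, the slow rate persists for a fixed parametric model once misspecification is allowed.

**Proposition 4.6 (Berkson).** *In the setting of Theorem 4.4, let $P_{g(\theta,x)}=\mathcal N(g(\theta,x),\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$. Suppose the model contains a path $g_\tau=g(\theta_\tau,\cdot)$, $|\tau|<1$, twice continuously differentiable in $\tau$, such that*

- *$g_0$ is bounded;*
- *$|\partial_\tau g_\tau(x)|+|\partial_\tau^2g_\tau(x)|\le C(1+|x|)^C$;*
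- *$\partial_\tau g_\tau|_{\tau=0}$ is not almost everywhere zero.*

*Then $\log(1/\mathcal E_n)\asymp\log n/\log\log n$.*

The conditions hold for the linear, quadratic and sigmoid models used by Dellaporta and Damoulas: vary the intercept and set the other coefficients to zero. For these models, no procedure can replace the persistent terms of the generalisation bound by polynomially decaying ones uniformly in $Q$. This is compatible with root-$n$ estimation under correct specification (Wang, 2004).

**Remark 4.7.** The lower bounds on $R_n^{\mathrm B}$ transfer to every loss that dominates a multiple of a Gaussian-kernel MMD. Examples are total variation and the MMD with a Laplace or Matérn kernel $k_X$.

## 5 Conclusion

On a bounded design, the normal law is characterised by how quickly its Berkson error can be undone, and the boundary lies exactly at the scale $\exp\{-A(\log n)^{2/3}\}$. Even normal error permits no polynomial rate, whereas Classical error on a bounded covariate always does.

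Two questions remain open. The lower bound of Theorem 4.1 is proved for infinitely many $n$, and we do not know whether it holds for all large $n$. Proposition 4.6, on a fixed parametric model, is proved only for normal error.

# Appendix

## A Outline

Section B.1 treats the Berkson model and Section B.2 the Classical model. Besides textbook analysis, we use three known results.

- **Ostrovskii's theorem** (Ostrovskii, 1962; see also Eremenko and Fryntov, 2021). If a characteristic function is entire, has no zeros, and satisfies $\log^+\log^+|\widehat F(z)|=o(|z|)$ as $z\to\infty$, then $F$ is normal or a point mass.
- **Indritz's inequality** (Indritz, 1961). Define the Hermite polynomials by $\sum_jH_j(x)t^j/j!=e^{2xt-t^2}$. Then $h_j(x)=H_j(x)e^{-x^2/2}/\sqrt{2^jj!}$ satisfies $|h_j|\le1$ on $\mathbb R$.
- **Le Cam's bound.** Suppose that two laws of one observation have $\chi^2$ divergence at most $1/(2n)$. By Pinsker's inequality, the $n$-sample laws are within $1/2$ in total variation. If the two nonnegative losses of every decision sum to at least $s$, the minimax risk is therefore at least $s/4$.

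## B Proofs

### B.1 Proofs for the Berkson error model

For a bounded Borel function $q$, put $\bar q(w)=\mathbb Eq(w+N)$ for $|w|\le r$. Define
$$\omega(\delta)=\sup\big\{\|\widehat{qP_X}\|_\xi:\ q\text{ real},\ \|q\|_\infty\le1,\ \|\bar q\|_\infty\le\delta\big\}\le1 .$$
Here $\|\widehat{qP_X}\|_\xi$ is the $\mathcal H_{k_X}$ norm of the embedding of the signed measure $qP_X$.

**Lemma B.1.** $R_n^{\mathrm B}\ge c\,\omega(n^{-1/2})$.

*Proof.* For an admissible $q$, let $Y$ given $X=x$ be Bernoulli with parameter $1/2\pm q(x)/8$. Given $W=w$, the parameters are $1/2\pm\bar q(w)/8$. The $\chi^2$ divergence is therefore at most $4/(15n)$. The two targets are at distance $\frac14\|k_Y(1,\cdot)-k_Y(0,\cdot)\|\,\|\widehat{qP_X}\|_\xi$. Apply Le Cam's bound. ∎

For $u\in\mathcal H_{k_X}$, write $\Phi_u(t)=\mathbb E[u(X)e^{\mathrm itX}]$ and let $\|u\|$ be the Hilbert norm.

**Lemma B.2.** *For every $u\in\mathcal H_{k_X}$ and $\delta>0$ there is a complex measure $\nu$ on $[-r,r]$, of total variation at most $2\|u\|/\delta$, such that*
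$$|\Phi_u(t)-\widehat F(t)\widehat\nu(t)|\le2\|u\|\omega(\delta)\qquad(t\in\mathbb R).$$

*Proof.* Let $q$ be complex, bounded and continuous. Then $\bar q$ is continuous. Treating real and imaginary parts separately gives
$$|\mathbb E\,u(X)q(X)|\le2\|u\|\omega(\delta)\max\{\|q\|_\infty,\|\bar q\|_\infty/\delta\}.$$
By Hahn–Banach, the functional $(q,\bar q)\mapsto\mathbb E\,u(X)q(X)$ extends to $C_b(\mathbb R)\oplus C[-r,r]$ with the same bound. Its first component has norm at most $2\|u\|\omega(\delta)$. Its second component is integration against a measure $\nu$ of total variation at most $2\|u\|\omega(\delta)/\delta$. Evaluate at $q(x)=e^{\mathrm itx}$, for which $\bar q(w)=\widehat F(t)e^{\mathrm itw}$. ∎

**Lemma B.3.** *Let $p$ be a polynomial of degree at most $d$ with $|p(t)|\le Be^{\lambda t^2}$ on $[-T,T]$, where $\lambda\ge0$. Then*
$$|p(z)|\le B\exp\{(\lambda T+2d/T)|z|\}\qquad(z\in\mathbb C).$$

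*Proof.* Write $z=T(\zeta+\zeta^{-1})/2$ with $0<|\zeta|\le1$. The function $\zeta^dp(z)e^{-\lambda T\zeta z}$ is entire in $\zeta$. On the unit circle, $z\in[-T,T]$ and $\operatorname{Re}(T\zeta z)=z^2$, so its modulus is at most $B$. The maximum principle extends this bound to the disc. Finally, $|\zeta|^{-1}\le1+2|z|/T$. ∎

#### B.1.1 Proof of Theorem 4.1

Rescale so that $\ell=1$. By (5), Lemma B.1 and monotonicity of $\omega$,
$$\frac{\log(1/\omega(\delta))}{(\log(1/\delta))^{2/3}}\to\infty\qquad(\delta\to0).\tag{6}$$
Fix $\varepsilon\in(0,1)$. Put $T_j=2^j$ and $d_j=\lceil\varepsilon T_j^3/\log T_j\rceil$. Thresholds on $j$ below may depend on $\varepsilon$, but not on $u$.

**Step 1: polynomial approximation.** Apply Lemma B.2 with $\delta=e^{-\varepsilon T_j^3}$. By (6), $\omega(\delta)\le e^{-2T_j^2}$ for large $j$. Let $p_{u,j}$ be the Taylor polynomial of $\widehat\nu$ of degree $d_j-1$. For large $j$, its error on $[-T_j,T_j]$ is at most
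$$2\|u\|e^{\varepsilon T_j^3}(erT_j/d_j)^{d_j}\le2\|u\|e^{\varepsilon T_j^3}T_j^{-3d_j/2}\le2\|u\|e^{-\varepsilon T_j^3/2}.$$
Hence, for large $j$ and every $u$,
$$|\Phi_u(t)-\widehat F(t)p_{u,j}(t)|\le\|u\|e^{-T_j^2}\qquad(|t|\le T_j).\tag{7}$$

**Step 2: a lower bound on $|\widehat F|$.** Let $u_s(x)=e^{-\mathrm isx-x^2/2}$ for real $s$. The functions $x^me^{-x^2/2}/\sqrt{m!}$ form an orthonormal basis of $\mathcal H_{k_X}$, so $\|u_s\|=e^{s^2/2}$. Also $|\Phi_{u_s}|\le1$ on $\mathbb R$, and $\Phi_{u_s}(s)=c_0:=\mathbb Ee^{-X^2/2}>0$.

For large $j$ and $|s|\le T_j$, inequality (7) shows that $p=p_{u_s,j}$ satisfies
$$|\widehat F(s)p(s)|\ge c_0/2,\qquad|\widehat Fp|\le2\ \text{ on }[-T_j,T_j].$$
Thus $\widehat F$ has no real zeros, and $m_j=\max_{|t|\le T_j}\log(1/|\widehat F(t)|)$ is finite.

On $[-T_{j-1},T_{j-1}]$ we have $|p|\le2e^{m_{j-1}}$. Lemma B.3 with $\lambda=0$ gives $|p(s)|\le2e^{m_{j-1}+4d_j}$. Therefore
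$$m_j\le m_{j-1}+4d_j+\log(4/c_0).$$
Since $d_{j+1}/d_j\to8$, we get $m_j\le5d_j\le6\varepsilon T_j^3/\log T_j$ for large $j$. Applying this on each dyadic range of $|t|$ yields
$$\frac1{|\widehat F(t)|}\le C_\varepsilon e^{\lambda_jt^2}\quad(|t|\le T_j),\qquad\lambda_j=\frac{24\varepsilon T_j}{\log T_j}.\tag{8}$$

**Step 3: the ratios $\Phi_u/\widehat F$ are entire.** For $j$ at least some large $j_0$, the polynomial $D_j=p_{u,j+1}-p_{u,j}$ has degree at most $9\varepsilon T_j^3/\log T_j$. By (7) and (8), $|D_j(t)|\le C_\varepsilon\|u\|e^{-T_j^2+\lambda_jt^2}$ on $[-T_j,T_j]$. Lemma B.3 gives
$$|D_j(z)|\le C_\varepsilon\|u\|\exp\Big\{-T_j^2\Big(1-\frac{42\varepsilon|z|}{\log T_j}\Big)\Big\}.$$
So $G_u=p_{u,j_0}+\sum_{j\ge j_0}D_j$ converges locally uniformly to an entire function. By (7), $G_u=\Phi_u/\widehat F$ on $\mathbb R$. In particular, $G_u$ does not depend on $\varepsilon$.

We now bound its growth.

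- The terms with $\log T_j\ge84\varepsilon|z|$ sum to at most $C_\varepsilon\|u\|$.
- There are at most $122|z|$ other terms, and each has $T_j^2\le e^{168\varepsilon|z|}$.
- By (7), (8) and Lemma B.3, $|p_{u,j_0}(z)|\le C_\varepsilon\|u\|e^{C_\varepsilon|z|}$.

Consequently, for every $\varepsilon\in(0,1)$, every $u$ and every $z$,
$$|G_u(z)|\le C_\varepsilon\|u\|\exp\big(e^{169\varepsilon|z|}\big).\tag{9}$$

**Step 4: $\widehat F$ is entire.** Let $v_a=k_X(\cdot,a)$, which has norm one. Its Gaussian decay makes $\Phi_{v_a}$ entire. The identity $G_{v_0}\Phi_{v_a}=G_{v_a}\Phi_{v_0}$ holds on $\mathbb R$, hence on $\mathbb C$.

Since $G_{v_0}(0)=c_0$, we have $G_{v_0}(\mathrm iy)\ne0$ for all real $y$ outside a discrete set. For each such $y$, the identity and (9) give $\sup_a\Phi_{v_a}(\mathrm iy)<\infty$. On the other hand,
$$\Phi_{v_a}(\mathrm iy)=\mathbb Ee^{-(X-a)^2/2-yX}\ge e^{-1/2-|y|-ya}\,\mathbb P(|X-a|\le1).$$
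Thus $\mathbb P(|X-a|\le1)\le C_ye^{ya}$ for all $a$, with $y$ arbitrarily large of either sign. So $X$ has all exponential moments. Since $W$ is bounded, so does $N$, and $\widehat F$ is entire.

**Step 5: $F$ is normal.** The identity $\widehat FG_{u_s}=\Phi_{u_s}$ now holds on $\mathbb C$. At $z=s+\mathrm iy$ it reads
$$\widehat F(z)G_{u_s}(z)=\mathbb Ee^{-X^2/2-yX}\ge ce^{-C|y|}.$$
Hence $\widehat F$ has no zeros, and $\widehat F=e^K$ for an entire $K$ with $K(0)=0$. By (9) and $\|u_s\|\le e^{|z|^2/2}$,
$$-\operatorname{Re}K(z)\le C_\varepsilon e^{169\varepsilon|z|}.$$
The Borel–Carathéodory inequality on the disc of radius $2|z|$ gives $|K(z)|\le C_\varepsilon e^{338\varepsilon|z|}$. As $\varepsilon$ is arbitrary, Ostrovskii's theorem applies. ∎

#### B.1.2 Proof of Theorem 4.2

We first bound the risk of the estimator (3).

**Lemma B.4.** *Suppose the design is regular, $\|f_j\|_1\le C^{j+1}/\sqrt{j!}$ for all $j$, and $\|c_j\|_\xi\le B$ for $j\le d<M$. Then*
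$$R_n^{\mathrm B}\le2\|b\|_\xi+BC^M\big(n^{-1/2}+(M!)^{-1/2}\big).$$

*Proof.* Let $\mu_x$ be the embedding of $Q(\cdot\mid x)$, so $\|\mu_x\|\le1$. Put $a_j=\int\mu_xf_j(x)\,dx$ and
$$\gamma(w)=\mathbb E[k_Y(Y,\cdot)\mid W=w]=\int\mu_xf(x-w)\,dx .$$
Taylor's formula gives $\|\gamma(w)-\sum_{j<M}a_jw^j\|\le|w|^M\|f_M\|_1$. Since $\mathbb E\tilde a_j=\int_I\Pi_j\gamma$, (2) bounds the bias of $\tilde a_j$ by $C^M/\sqrt{M!}$ and its variance by $C^M/n$. Moreover, $\|\Gamma_{P^0}(\xi)-\sum_{j\le d}c_j(\xi)a_j\|\le b(\xi)$. Conclude with (1). ∎

Fix $\beta\ge1$; constants may now depend on $\beta$. Define an even convex function $\psi$ by
$$\psi(0)=\psi'(0)=0,\qquad\psi''(t)=1+\frac{\beta|t|}{\log(e+|t|)}.$$
Then $\psi''$ increases on $[0,\infty)$. As $t\to\infty$, $\psi'(t)\sim\beta t^2/(2\log t)$ and $\psi(t)\sim\beta t^3/(6\log t)$.

**Lemma B.5.** *There is an even probability density $f$ with $\widehat f=e^K$, where $K$ is entire and*
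$$|\operatorname{Re}K(t+\mathrm iy)+\psi(t)|\le C(1+|t|)e^{|y|}\qquad(t,y\in\mathbb R).\tag{10}$$

*Proof.* Choose a real even $\kappa$ with $\int\kappa=1$ and $\widehat\kappa\in C_c^\infty(-1/8,1/8)$. It is entire, and $|\kappa(u+\mathrm iy)|\le Ce^{|y|/8}(1+|u|)^{-5}$. Shifting contours gives $\int\kappa(u+\mathrm iy)\,du=1$ and $\int u\,\kappa(u+\mathrm iy)\,du=-\mathrm iy$.

Put $\Psi(z)=\int\psi(s)\kappa(z-s)\,ds$. This function is entire, even and real on $\mathbb R$. Since $|\psi(t-u)-\psi(t)+u\psi'(t)|\le Cu^2(1+|t|+|u|)$,
$$|\Psi(t+\mathrm iy)-\psi(t)-\mathrm iy\psi'(t)|\le C(1+|t|)e^{|y|/8}.\tag{11}$$
For $\lambda>0$, define
$$K(z)=\lambda\int_0^1(\cos sz-1)\,ds-\Psi(z)+\Psi(0),\qquad f(x)=\frac1{2\pi}\int e^{K(t)-\mathrm itx}\,dt.$$
Then (10) holds, and $f$ is real and even with integral one. It remains to show that $f>0$ for large $\lambda$. In the rest of this proof, constants do not depend on $\lambda$.

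Let $v(y)=\int_0^1s^2\cosh(sy)\,ds$, so that $ce^{|y|/2}\le v(y)\le e^{|y|}$. For $|t|\le1$, (11) and Cauchy's estimates bound $|\Psi''|$ and $|\Psi'''|$ at $t+\mathrm iy$ by $Ce^{|y|/4}$. Put $V=-K''(\mathrm iy)$, which is real. For large $\lambda$, all $y$ and $|t|\le1$, it follows that
$$\tfrac12\lambda v\le V\le2\lambda v,\qquad\operatorname{Re}K''(t+\mathrm iy)\le-V/8,\qquad|K'''(t+\mathrm iy)|\le4V.$$
In particular, $y\mapsto K(\mathrm iy)$ is real and strongly convex. Given $x$, we may therefore choose $y$ with $K'(\mathrm iy)=\mathrm ix$. Shifting the contour,
$$f(x)=\frac{e^{K(\mathrm iy)+xy}}{2\pi}\int e^{D(t)}\,dt,\qquad D(t)=K(t+\mathrm iy)-K(\mathrm iy)-\mathrm itx.$$

For $|t|\le1$ we have $\operatorname{Re}D\le-Vt^2/16$ and $|D+Vt^2/2|\le V|t|^3$. Since $V\ge c\lambda$, dominated convergence gives $\sqrt V\int_{-1}^1e^D\to\sqrt{2\pi}$ as $\lambda\to\infty$, uniformly in $x$.

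For $|t|\ge1$ we have $\int_{1/2}^1(1-\cos st)\,ds\ge c$. With (11), this gives for large $\lambda$
$$\operatorname{Re}D\le-c\lambda e^{|y|/2}-t^2/2+C|t|e^{|y|/8}\le-\tfrac c2\lambda e^{|y|/2}-t^2/4.$$
As $V\le2\lambda e^{|y|}$, we get $\sqrt V\int_{|t|\ge1}|e^D|\to0$ uniformly in $x$. Hence $f>0$ for large $\lambda$. ∎

By (10), this density is smooth and has all exponential moments. It is not normal, because $\widehat f$ decays faster than every Gaussian. Let $F$ be its rescaling by the factor $\ell/(2\sqrt\beta)$. After a change of units, the error density is $f$ and $\ell^2=4\beta$.

We use the following consequence of contour shifting. If $U$ is entire and decays rapidly in the strip $|\operatorname{Im}z|\le y$, then $U=\widehat u$ with
$$|u(x)|\le e^{-y|x|}\max_\pm\int|U(t\pm\mathrm iy)|\,dt.\tag{12}$$

**Step 1: complex translates.** The density $f$ is entire, and $f(\cdot-\zeta)=\sum_j\zeta^jf_j$ has Fourier transform $e^{\mathrm i\zeta t}\widehat f(t)$. Let $\psi^*$ be the convex conjugate of $\psi$. Real translation preserves the $L^1$ norm, so (10) and (12) with $y=1$ give
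$$\|f(\cdot-\zeta)\|_1\le C\exp\psi^*(|\operatorname{Im}\zeta|+C).\tag{13}$$
Since $\psi^*(\eta)\le\eta^2/2$, Cauchy's formula on the circle of radius $\sqrt j$ yields $\|f_j\|_1\le C^{j+1}/\sqrt{j!}$.

For large $T$, put
$$L=\psi'(2T)\sim\frac{2\beta T^2}{\log T},\qquad y_0=\tfrac12\log T,\qquad d=\lceil100LT\rceil.$$
Convexity of $\psi'$ on $[0,\infty)$ gives $\psi'(10T)\ge5L$, so $\psi^*(5L)\le50LT$. Cauchy's formula on the circle of radius $4L$ now shows that
$$\Big\|f(\cdot-\zeta)-\sum_{j\le d}\zeta^jf_j\Big\|_1\le C2^{-d}e^{50LT}\le Ce^{-LT}\qquad(|\zeta|\le2L).\tag{14}$$

**Step 2: localisation in frequency.** Let $|\xi|\le T$; all estimates below are uniform in such $\xi$. The Fourier transform of $e^{\mathrm i\xi x}p_X(x)$ is $\chi(z)=\widehat P_W(z+\xi)\widehat f(z+\xi)$. It satisfies
$$|\chi(t+\mathrm iy)|\le e^{r|y|}|\widehat f(t+\xi+\mathrm iy)|\le e^{r|y|}\widehat f(\mathrm iy)\le\exp(Ce^{|y|}).\tag{15}$$
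Let $\varrho(z)$ be $e^{-z^4}$ normalised to integrate to one on $\mathbb R$. Then $|\varrho(u+\mathrm iy)|\le Ce^{-u^4/2+18y^4}$, and
$$\chi(z)=\int\chi(z)\varrho(z-s)\,ds.$$

Consider the range $|s|>2T$ on the lines $z=t\pm\mathrm i$. The factor $\int_{|s|>2T}\varrho(z-s)\,ds$ is bounded, and is $O(e^{-cT^4})$ when $|t|\le3T/2$. When $|t|>3T/2$ we have $|t+\xi|>T/2$, and (10) bounds $\chi$. By (12), this range contributes at most $e^{-cT^3/\log T}$ in $L^1$.

**Step 3: each window is a mixture of translates.** For $|s|\le2T$, put $\eta_s=\psi'(s)\in[-L,L]$ and $g_s=e^{-\psi^*(\eta_s)}f(\cdot+\mathrm i\eta_s)$. Then
$$\widehat g_s(z)=\widehat f(z)\exp\{\psi(s)+\eta_s(z-s)\}.$$
Because $(\psi^*)'(|\eta_s|)=|s|$ and $(\psi^*)''\le1$, (13) gives $\|g_s\|_1\le e^{CT}$.

The function $U_s(z)=\chi(z)\varrho(z-s)/\widehat g_s(z)$ is entire. For $|y|\le y_0$, (10) and (15) give
$$\begin{aligned}\log|U_s(s+u+\mathrm iy)|&\le-\frac{u^4}2+\{\psi(s+u)-\psi(s)-\eta_su\}+C(T+|u|)\sqrt T\\&\le-\frac{u^4}2+\frac{Cu^2(T+|u|)}{\log T}+C(T+|u|)\sqrt T\\&\le-\frac{u^4}4+\frac{CT^2}{(\log T)^2}.\end{aligned}$$
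By (12), $U_s=\widehat m_s$ with $|m_s(v)|\le e^{o(T^2)-y_0|v|}$. So $\chi\,\varrho(\cdot-s)$ is the Fourier transform of
$$m_s*g_s=\int m_s(v)e^{-\psi^*(\eta_s)}f\big(\cdot-(v-\mathrm i\eta_s)\big)\,dv .$$
Discarding $|v|>L$ costs at most $e^{o(T^2)-y_0L}=e^{-(\beta+o(1))T^2}$ in $L^1$. The remaining translates satisfy $|v-\mathrm i\eta_s|\le2L$. Their total weight is at most $e^{o(T^2)}$, since $\psi^*\ge0$.

**Step 4: the risk.** Define
$$c_j(\xi)=\int_{-2T}^{2T}\int_{-L}^Lm_s(v)e^{-\psi^*(\eta_s)}(v-\mathrm i\eta_s)^j\,dv\,ds\qquad(|\xi|\le T),$$
and $c_j(\xi)=0$ otherwise. Steps 2 and 3 and (14) give $b(\xi)\le e^{-(\beta+o(1))T^2}$ for $|\xi|\le T$. Elsewhere $b=1$, and $\mathbb P(|\xi|>T)\le2e^{-2\beta T^2}$. Hence $\|b\|_\xi\le e^{-(\beta+o(1))T^2}$.

In Lemma B.4 take $M=2d$ and $B=e^{o(T^2)}(2L)^d=d^{(2/3+o(1))d}$. Choose $T$ by $\log n=1728\beta T^3$. Since $2d\log d\sim1200\beta T^3$, we have $n\ge d^{2d}$ for large $n$. The second term in Lemma B.4 is then at most $d^{-(1/3-o(1))d}$, which is negligible. Therefore
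$$R_n^{\mathrm B}\le\exp\Big\{-\Big(\frac{\beta^{1/3}}{144}+o(1)\Big)(\log n)^{2/3}\Big\}.$$
Taking $\beta>(144A)^3$ completes the proof. ∎

#### B.1.3 Proof of Theorem 4.4

By translation and scaling, take $F=\mathcal N(0,1)$.

**Lower bound.** Integration by parts gives $\int H_m(x)e^{-x^2+zx}\,dx=\sqrt\pi z^me^{z^2/4}$. With $z=w+\mathrm it$, this becomes
$$\int h_m(x)e^{\mathrm itx}\phi(x-w)\,dx=\frac{z^me^{z^2/4-w^2/2}}{\sqrt{2^{m+1}m!}}.\tag{16}$$
At $t=0$ we obtain $\|\bar h_m\|_\infty\le r^m/\sqrt{m!}$. Let $m=m(n)$ be the least integer such that $r^j/\sqrt{j!}\le n^{-1/2}$ for all $j\ge m$. Then $m\sim\log n/\log\log n$. Lemma B.1 and Indritz's inequality give $R_n^{\mathrm B}\ge c\|\widehat{h_mP_X}\|_\xi$.

Integrating (16) over the design,
$$\widehat{h_mP_X}(t)=\frac{(\mathrm it)^me^{-t^2/4}}{\sqrt{2^{m+1}m!}}\,J_m\Big(\frac t{\sqrt m}\Big),\qquad J_m(s)=\int\Big(1-\frac{\mathrm iw}{s\sqrt m}\Big)^me^{\mathrm iws\sqrt m/2-w^2/4}\,P_W(dw).$$
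The function $J_m$ is analytic off zero, and $|J_m|\le e^{C\sqrt m}$ on each compact set avoiding zero. Expanding the logarithm to second order shows that the integrand at $s=\sqrt2$ tends to one uniformly in $w$. Thus $J_m(\sqrt2)\to1$.

Let $S$ be a short closed interval around $s_*=\sqrt{2/(1+\ell^2)}$. Take a closed disc in the open right half-plane whose interior contains $S$ and $\sqrt2$. The two-constants theorem, applied in this disc slit along $S$, gives $\max_S|J_m|\ge e^{-C\sqrt m}$. Also $|J_m'|\le e^{C\sqrt m}$ on $S$. After enlarging $C$, we therefore have $|J_m|\ge e^{-C\sqrt m}$ on a subinterval of $S$ of length at least $e^{-C\sqrt m}$.

The density of $\xi$ is proportional to $e^{-\ell^2t^2/2}$. By Stirling's formula,
$$\|\widehat{h_mP_X}\|_\xi^2\ge\exp\Big\{m\min_{s\in S}\Big[1+\log\frac{s^2}2-\frac{(1+\ell^2)s^2}2\Big]-C\sqrt m\Big\}.$$
The bracket equals $-\log(1+\ell^2)$ at $s_*$. Shrinking $S$ gives $R_n^{\mathrm B}\ge(1+\ell^2)^{-m/2-o(m)}$.

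**Upper bound.** Here $\|f_j\|_1\le1/\sqrt{j!}$ by Cauchy–Schwarz. With $z=w+\mathrm i\xi$,
$$e^{\mathrm i\xi x}\phi(x-w)=e^{z^2/4-w^2/2}\sum_{j\ge0}\frac{(z/2)^j}{j!}H_j(x)\phi(x).\tag{17}$$
We truncate this series after $j=d$ and integrate over the design.

From $\int(1+x^2)h_j^2=\sqrt\pi(j+3/2)$ we get $\|h_j\|_1\le C\sqrt{j+1}$. Put $U=(r^2+\xi^2)/2$. The squared $L^1$ norm of the $j$th term of (17) is at most
$$C(j+1)e^{-\xi^2/2}U^j/j!\le C(j+1)a^{-j}e^{aU-\xi^2/2}\qquad(a>0).$$
The last exponential has finite expectation when $a<1+\ell^2$. Hence $\|b\|_\xi\le(1+\ell^2)^{-d/2+o(d)}$.

Comparing generating functions gives $H_j\phi/j!=\sum_{m+2p=j}2^mf_m/p!$. The coefficients of the truncated series are therefore
$$c_m(\xi)=\int e^{z^2/4-w^2/2}z^m\sum_{2p\le d-m}\frac{(z^2/4)^p}{p!}\,P_W(dw).$$
They satisfy $|c_m(\xi)|\le(r^2+\xi^2)^{m/2}$, so we may take $B=C^d\sqrt{d!}$.

In Lemma B.4, let $M$ be the largest integer with $M!\le n$, and let $d=\lfloor(1-\varepsilon)M\rfloor$. The second term is $n^{-\varepsilon/2+o(1)}$, which is negligible. Since $M\sim\log n/\log\log n$ and $\varepsilon\in(0,1)$ is arbitrary, the result follows. ∎

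#### B.1.4 Proof of Proposition 4.6

The upper bound on $\mathcal E_n$ follows from $\mathcal E_n\le2R_n^{\mathrm B}$. For the lower bound, take $F=\mathcal N(0,1)$ and let $m=m(n)$ be as in Section B.1.3.

**Step 1: the alternatives.** The embedding of $\mathcal N(a,\sigma_\epsilon^2)$ in $\mathcal H_{k_Y}$ has bounded first and second derivatives in $a$, and its first derivative is never zero. The embedding $\mu_\tau\in\mathcal H_k$ of $P^0_{\theta_\tau}$ thus satisfies $\mu_\tau=\mu_0+\tau v+O(\tau^2)$. Here $v\neq0$, by injectivity of the Fourier transform in $x$. The Gaussian decay of $k_X$ and $p_X$ gives $|v(x,y)|\le Ce^{-cx^2}$.

For some $x$, the continuous function $v(x,\cdot)$ is nonzero and vanishes at infinity, so it is not constant. Hence there is a bounded, compactly supported $\varsigma$ with $\int\varsigma=0$ such that the continuous function $u(x)=\int v(x,y)\varsigma(y)\,dy$ is not identically zero.

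Let $p_0(y\mid x)$ be the model density at $\tau=0$. Since $g_0$ is bounded, we can scale $\varsigma$ so that $|\varsigma(y)|\le\frac12\inf_xp_0(y\mid x)$. Then $p_0(y\mid x)+h_j(x)\varsigma(y)$ is a conditional density. For $j\ge m$, its observable law has $\chi^2$ divergence at most $\|\bar h_j\|_\infty^2/4\le1/(4n)$ from that of $p_0$. Write the embedding of its target as $\mu_0+\Delta_j$. Then
$$\alpha_j:=\langle\Delta_j,v\rangle=\int h_ju\,p_X\,dx .$$

**Step 2: separation.** The $\alpha_j$ are bounded and $\|\Delta_j\|\le2$. For $\tau$ a sufficiently small fixed multiple of $\alpha_j$,
$$\|\mu_0+\Delta_j-\mu_\tau\|^2\le\|\Delta_j\|^2-2\tau\alpha_j+C\tau^2\le\|\Delta_j\|^2-c\alpha_j^2.$$
So the alternative lies within $\|\Delta_j\|-c\alpha_j^2$ of the model. By the triangle inequality, the excess losses of any $\theta$ under the two hypotheses sum to at least $c\alpha_j^2$. Le Cam's bound gives $\mathcal E_n\ge c\sup_{j\ge m}\alpha_j^2$.

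**Step 3: some $\alpha_j$ is large.** Consider the entire function
$$G(t)=\sum_j\alpha_jt^j\sqrt{2^j/j!}=\int u(x)p_X(x)e^{-x^2/2+2xt-t^2}\,dx .$$
By uniqueness of Laplace transforms, $G(t_0)\ne0$ for some $t_0\in[0,1]$. Since $|up_X|\le Ce^{-(1/2+c)x^2}$, we have $|G(t)|\le Ce^{-ct^2}$ on $\mathbb R$.

Suppose that $|\alpha_j|\le e^{-Dm}$ for all $j\ge m$, where $D\ge36$. Let $p$ be the Taylor polynomial of $G$ of degree $m-1$, and put $\rho^2=Dm/36$. Cauchy–Schwarz gives $\sum_j|t|^j\sqrt{2^j/j!}\le\sqrt2e^{2t^2}$. Thus $|G-p|\le\sqrt2e^{-Dm/2}$ on $[0,3\rho]$.

It follows that $|p|\le Ce^{-cDm}$ on $[\rho,3\rho]$, with $c$ and $C$ independent of $D$. Lemma B.3, centred at $2\rho$, yields
$$|G(t_0)|\le Ce^{4m-cDm}+\sqrt2e^{-Dm/2}.$$
For a fixed $D>4/c$, this fails for all large $m$. Hence $\mathcal E_n\ge ce^{-2Dm}$ for all large $n$. ∎

### B.2 Proofs for the Classical error model

#### B.2.1 Proof of Theorem 4.3

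**Upper bound.** Put $a_j=\mathbb E[(\mathrm iX)^jk_Y(Y,\cdot)]/j!$. For real $t$,
$$\Big\|\Gamma_{P^0}(t)-\sum_{j<M}a_jt^j\Big\|\le\frac{|rt|^M}{M!}.$$
The estimator (4) has $\mathbb E\tilde a_j=\int_I\Pi_j\Gamma_{P^0}$. By (2), $\mathbb E\|\tilde a_j-a_j\|\le C^M(n^{-1/2}+1/M!)$. Since $\mathbb E\xi^{2j}\le C^jj!$, inequality (1) gives
$$R_n^{\mathrm C}\le C^M\sqrt{M!}\,\big(n^{-1/2}+1/M!\big).$$
Let $M$ be the largest integer with $M!\le\sqrt n$. Then $M!=n^{1/2-o(1)}$ and $C^M=n^{o(1)}$, so $R_n^{\mathrm C}\le n^{-1/4+o(1)}$.

**Lower bound.** Take the error density
$$f(x)\propto\Big(\frac{\cosh1-\cos x}{1+x^2}\Big)^2 .$$
It is comparable to $(1+x^2)^{-2}$ on $\mathbb R$, so it has finite variance. It is entire, with $|f(x+\mathrm iy)|\le Ce^{2|y|}(1+x^2)^{-2}$. Cauchy's formula on a circle of radius $M$ gives $\sup_{|u|\le r}|f^{(M)}(x+u)|\le C^Mf(x)$.

Let $\nu$ be the $M$-fold convolution power of $\frac12\delta_{r/M}-\frac12\delta_{-r/M}$. Then $|\nu|$ is a probability measure on $[-r,r]$. Since $\nu*f$ is an $M$th finite difference of $f$,
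$$|\nu*f|\le(C/M)^Mf,\qquad|\nu|*f\ge cf.$$
Define two laws with binary response by
$$P_\pm(dx,\{1\})=\tfrac12|\nu|(dx)\pm\tfrac14\nu(dx),\qquad P_\pm(dx,\{0\})=\tfrac12|\nu|(dx)\mp\tfrac14\nu(dx).$$
The corresponding laws of $(W,Y)$ have $\chi^2$ divergence at most $(C/M)^{2M}$. Take the least $M$ for which this bound is at most $1/(2n)$. Then $M^M=n^{1/2+o(1)}$.

Restricting the expectation to $\xi\in[\sqrt M,\sqrt M+1]$ gives
$$\mathrm{MMD}_k^2(P_+,P_-)=c\,\mathbb E\sin^{2M}(r\xi/M)\ge(c/M)^M=n^{-1/2-o(1)}.$$
Le Cam's bound gives $R_n^{\mathrm C}\ge n^{-1/4-o(1)}$. ∎
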